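# THE CASE OF THE PHANTOMS THAT MUST STAY RARE

Claude

*Autonomous unpublished manuscript*

**Minimax bounds for a queue with arbitrary bounded service times and bounded busy periods**

**Keywords**

Gradient estimation, Rare perturbation analysis, Minimax lower bounds

**Abstract**

Suppose that a FIFO server draws its speed independently for each of $M$ customers from a fixed positive probability vector, and that only the resulting trajectory is observed. Service times lie in $[0,1]$ and may depend arbitrarily on the customer and the speed. Whatever the speeds, a busy period has at most $L$ customers, where $4\le L\le M/2$. We ask how well any method can estimate the effect of changing the probabilities on the mean waiting time, in worst-case root mean square error.

For the generalized gradient the best error has order $L^{3/2}/\sqrt M$, and the Disappearing Phantoms attain it. For finite perturbations there is a threshold. If $M=L^r$ with $r>3$ and $L\to\infty$, difference quotients can be estimated consistently for perturbations below a small multiple of $\sqrt{\log L/L}$, while above a large multiple the error of every estimator diverges. For a fixed nonzero perturbation the best error has order exactly $\sqrt{L/\log(M/L)}$, until $M$ is exponential in $L$. The estimator that attains this rate uses Lindley's equation with noise of complex variance.

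## 1 Formulation of the problem

Consider a machine that serves each customer at one of $V\ge2$ speeds, chosen at random according to a probability vector $\theta$. Call $F(\theta)$ the mean waiting time. Vázquez-Abad [1], extending [2], gave two estimators of the generalized gradient

$$\mathcal G_k[F(\theta)]=\frac{\partial F}{\partial\theta_k}-\sum_{l=1}^V\theta_l\frac{\partial F}{\partial\theta_l}.$$

Both come from a finite difference $F(\tilde\theta)-F(\theta)$, on letting the perturbation become rare. The Swapping Phantoms need the service times at speeds that were not used, and with this knowledge one can replay the system at any $\tilde\theta$. The Disappearing Phantoms only delete observed services. They were proposed in [1] for service distributions that are unknown or vary unpredictably.

In that setting, can another method estimate the gradient more accurately? Can it reach perturbations that are not rare, as swapping does? We answer both questions in the worst case, for bounded service times and bounded busy periods.

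Later work has treated unbiased derivatives of stationary means for Markov chains [3] and policy gradients from experiments on Markovian queues [4]. Closest to our setting is [5], which estimates a finite effect in a nonstationary system by a truncated gradient. It gives upper bounds, with a bias term that does not decrease with the run length. Minimax lower bounds are known for partially observed decision processes [6] and for network experiments [7]. They do not apply here, because our statistician knows that the outcomes obey Lindley's equation. We know of no earlier minimax rates for the present problem.

Several ideas are borrowed. Estimating a smooth approximation of a nonsmooth functional without bias, and proving optimality with two nearly indistinguishable priors, is the strategy of [8, 9]. A rate of the same logarithmic form occurs for binomial mixtures [10]. Undoing random deletions by signed weights, analyzed through complex variables, appears in [11], and extrapolating in the variance of added noise appears in [12]. The difficulty here is that a waiting time is a maximum of $L$ partial sums, and the approximation must lose nothing as their number grows. Lemma 1 supplies this step.

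## 2 The model example

Fix integers $L\ge4$ and $M\ge2L$, and put $B=M/L$. An *input* consists of interarrival times $A_j\ge0$ and service times $s_j(k)\in[0,1]$, for customers $j\le M$ and speeds $k\le V$. The input is deterministic. The decisions $\eta_j$ are i.i.d. with law $\theta$, and

$$S_j=s_j(\eta_j),\qquad W_1=0,\qquad W_{j+1}=(W_j+S_j-A_j)^+,\qquad F(\theta)=\frac1M\sum_{i=1}^ME_\theta W_i.$$

**Definition 1** *An input is* admissible *if, in the dominating system with service times $\max_ks_j(k)$, every $L$ consecutive customers include one who does not wait.*

This is a bounded version of the domination hypothesis in [1, Proposition 1].

Assume that $\theta_{\min}=\min_k\theta_k>0$. The positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $\theta_{\min}$ unless we say otherwise. Let $\tilde\theta\ne\theta$ be any probability vector, and set

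$$\Delta=\tfrac12\sum_k|\tilde\theta_k-\theta_k|,\qquad D=F(\tilde\theta)-F(\theta).$$

An *estimator* is any function of the observations $(A_j,\eta_j,S_j)_{j\le M}$, which are taken under $\theta$. It may depend on $\theta,\tilde\theta,L$. Define

$$R=\inf_{\hat D}\ \sup_{\text{admissible inputs}}\big(E_\theta(\hat D-D)^2\big)^{1/2},$$

and define $R_k$ likewise, with $\mathcal G_k[F(\theta)]$ in place of $D$.

**Theorem 1** *(a) $R_k\asymp L/\sqrt B$, and the Disappearing Phantoms attain this order. If $\Delta^2L\le1$, then $R\asymp\Delta L/\sqrt B$.*

*(b) If $\Delta^2L\ge1$, then*

$$c\min\Big\{1,\frac{e^{c\Delta^2L}}{\sqrt B}\Big\}\le R\le C\sqrt L\,\frac{e^{C\Delta^2L}}{\sqrt B}.$$

*(c) There is $C_0=C_0(\theta_{\min})$ such that, if $\Delta^2L\ge C_0\log B$, then*

$$c\Big(\frac{\Delta}{\sqrt{\log B}}+\frac1{\sqrt B}\Big)\le\frac R{\sqrt L}\le C\Big(\min\Big\{\Delta,\sqrt{\frac\Delta{\log B}}\Big\}+\frac1{\sqrt B}\Big).$$

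**Corollary 1** *(i) Let $M=\lceil L^r\rceil$ with $r>3$ fixed, and let $L\to\infty$. The minimax error $R/\Delta$ of the difference quotient tends to zero if $\Delta\le c\sqrt{\log L/L}$, and to infinity if $\Delta\ge C\sqrt{\log L/L}$. Here $c,C$ depend also on $r$.*

*(ii) For fixed $\tilde\theta\ne\theta$ and $2\le B\le e^{cL}$, we have $R\asymp\sqrt{L/\log B}$. Here the constants depend also on $\Delta$.*

Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 combines them.

## 3 Parallel phantom systems

Call $J_i=\{j\ge1:i-L<j<i\}$ the window of customer $i$, and put

$$\Phi_i(x)=\max_{0\le l\le|J_i|}\ \sum_{j=i-l}^{i-1}(x_j-A_j).$$

For an admissible input, $W_i=\Phi_i(S)$ for all decisions. By domination this remains true when some services are replaced by zero.

If each $X_i$ depends only on the decisions in $J_i$, then $X_i$ and $X_{i'}$ are independent for $|i-i'|\ge L$. Hence

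$$\operatorname{Var}\Big(\frac1M\sum_iX_i\Big)\le\frac2B\max_i\operatorname{Var}X_i.\tag{1}$$

Write $w_j=\tilde\theta_{\eta_j}/\theta_{\eta_j}$. Then $Ew_j=1$, $0\le w_j\le C$ and $|w_j-1|\le C\Delta$.

### 3.1 The Disappearing Phantoms

Let $W_i(j)$ be the wait of customer $i$ when $S_j$ is set to zero, and let $d_i(j)=W_i-W_i(j)$. Then $0\le d_i(j)\le1$, and $d_i(j)=0$ unless $j\in J_i$. The estimator given by equations (9) and (10) of [1] is

$$\hat{\mathcal G}_k=\frac1M\sum_i\sum_{j\in J_i}\Big(\frac{\mathbf 1_{\{\eta_j=k\}}}{\theta_k}-1\Big)d_i(j).$$

For a finite perturbation we attach a likelihood ratio to each phantom:

$$\hat D_1=\frac1M\sum_i\sum_{j\in J_i}(w_j-1)\Big(\prod_{j<l<i}w_l\Big)d_i(j).$$

**Proposition 1** *On admissible inputs both estimators are unbiased. Their standard deviations are at most $CL/\sqrt B$ and $C\Delta Le^{C\Delta^2L}/\sqrt B$, respectively.*

Proof: The factor involving $\eta_j$ has mean zero, and $W_i(j)$ does not depend on $\eta_j$. We may therefore replace $d_i(j)$ by $W_i$ in both expectations. The first becomes the score formula for $\mathcal G_k$. In the second, the weights telescope to $\prod_{j\in J_i}w_j-1$, which gives $D$.

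The inner sums have $L^2$ norms at most $CL$ and $C\Delta L(1+C\Delta^2)^{L/2}$. Now use (1). ∎

### 3.2 The Rescaled Phantoms

Products of weights can be avoided by weighting the service times themselves. Write $wS=(w_jS_j)_j$ and set

$$\hat D_2=\frac1M\sum_i\big(\Phi_i(wS)-W_i\big).$$

One decision changes a summand by at most $C$, so the Efron–Stein inequality gives

$$\operatorname{Var}\big(\Phi_i(wS)-W_i\big)\le CL.\tag{2}$$

**Proposition 2** *If $\Delta\le\theta_{\min}/2$, the root mean square error of $\hat D_2$ on admissible inputs is at most $C\Delta\sqrt L+C\sqrt{L/B}$.*

Proof: By (1) and (2) we need only bound the bias. Fix $i$. Let $\Psi$ be obtained from $\Phi_i$ by replacing $\max_l$ with $\varepsilon\log\sum_l\exp(\cdot/\varepsilon)$. This function is smooth and convex, and tends uniformly to $\Phi_i$ as $\varepsilon\to0$.

For $0\le u\le1$, draw the decisions from $\theta^u=\theta+u(\tilde\theta-\theta)$, and put

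$$X_j=S_j\frac{\tilde\theta_{\eta_j}}{\theta^u_{\eta_j}},\qquad \ell_j=\frac{\tilde\theta_{\eta_j}-\theta_{\eta_j}}{\theta^u_{\eta_j}},\qquad h(u)=E_{\theta^u}\Psi(X).$$

Then $h(0)=E_\theta\Psi(wS)$ and $h(1)=E_{\tilde\theta}\Psi(S)$. Let $\Psi_j(x)$ be the mean of $\Psi(X)$ with coordinate $j$ fixed at $x$. Differentiating the probabilities and the $X_j$ gives

$$h'(u)=\sum_{j\in J_i}E\big[\ell_j\big(\Psi_j(X_j)-X_j\Psi_j'(X_j)\big)\big].$$

The derivative of $\Psi_j(x)-x\Psi_j'(x)$ is $-x\Psi_j''(x)$, with $\Psi_j''\ge0$. Since $0\le X_j\le C$, the increments of this function between values of $X_j$ are at most $C$ times those of $\Psi_j'$ in absolute value. Also $E\ell_j=0$ and $|\ell_j|\le C\Delta$. Thus $|h'(u)|\le C\Delta\sum_j\sigma_j$, where $\sigma_j$ is the standard deviation of $\Psi_j'(X_j)$.

Let $\chi_j$ be $\Psi_j'(X_j)$ centered and divided by $\sigma_j$, or zero if $\sigma_j=0$. These variables are independent, and $\sum_j\chi_j\partial_j\Psi$ is a convex combination of the sums $\sum_{j=i-l}^{i-1}\chi_j$. By Doob's inequality,

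$$\sum_j\sigma_j=E\sum_j\chi_j\,\partial_j\Psi(X)\le E\max_l\sum_{j=i-l}^{i-1}\chi_j\le2\sqrt L.$$

Integrate over $u$ and let $\varepsilon\to0$. ∎

### 3.3 The Complex Phantoms

The bias bound of Proposition 2 does not decrease with the run length. To improve it, keep service $j$ with weight $w_j$ and let it disappear with weight $1-w_j$, which may be negative. The signed measure

$$\kappa_j=w_j\delta_{S_j}+(1-w_j)\delta_0\qquad\text{satisfies}\qquad E_\theta\kappa_j=\sum_k\tilde\theta_k\delta_{s_j(k)}.\tag{3}$$

Integrating a function against $\bigotimes_j\kappa_j$ therefore estimates its mean under $\tilde\theta$ without bias. To control the variance, we first smooth $\Phi_i$.

The tool is the following maximal inequality for complex measures. Its proof uses exponential weights in the manner of Davies [13].

**Lemma 1** *Let $0<a\le\Lambda$, $\alpha=\Lambda^{-1}\sqrt{a/L}$ and $n\le L$. Let $\mu_1,\dots,\mu_n$ be complex measures on $\mathbb R$ of total mass one, whose variations have all exponential moments. Suppose that their transforms $m_j(\zeta)=\int e^{\zeta y}\mu_j(dy)$ satisfy*

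$$|m_j(\zeta)|\le e^{1/L-a|\zeta|^2},\qquad|m_j(\zeta)-1|\le\Lambda|\zeta|^2\qquad\text{for }\operatorname{Re}\zeta=\pm\alpha.\tag{4}$$

*Put $\mu=\bigotimes_j\mu_j$. Then, for all real $b_0,\dots,b_n$ and an absolute constant $C$,*

$$\Big|\int\max_{0\le l\le n}(b_l+y_1+\dots+y_l)\,d\mu-\max_lb_l\Big|\le\frac C\alpha.$$

Proof: We may assume that $\max_lb_l=0$. Set $U_n=b_n$ and $U_{l-1}=\max(b_{l-1},y_l+U_l)$, so that the integrand is $U_0$. Define

$$u_l(t)=\mu\{U_l>t\},\qquad r(t)=\min(1,e^{-2\alpha t}),\qquad f_l=u_l-r,\qquad v_l=1-u_l.$$

For $t<b_{l-1}\le0$ we have $u_{l-1}(t)=r(t)=1$. For other $t$ we have $u_{l-1}=\mu_l*u_l$. Therefore

$$f_{l-1}=\mathbf 1_{\{t\ge b_{l-1}\}}(\mu_l*f_l+\mu_l*r-r),\qquad v_{l-1}=\mathbf 1_{\{t\ge b_{l-1}\}}\,\mu_l*v_l.\tag{5}$$

Put $\|f\|_\pm^2=\int|f(t)|^2e^{\pm2\alpha t}dt$ and $\tilde f(\zeta)=\int e^{\zeta t}f(t)dt$. By Plancherel's theorem,

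$$\|f\|_\pm^2=\frac1{2\pi}\int|\tilde f(\pm\alpha+\mathrm i\omega)|^2d\omega.$$

Multiplying by an indicator does not increase these norms.

*The right tail.* On $\operatorname{Re}\zeta=\alpha$ we have $\tilde r=2\alpha/|\zeta|^2$. Put

$$\tau=a|\zeta|^2,\qquad\beta=\frac{L\alpha^2}{8|\zeta|^2}=\frac a{8\Lambda^2|\zeta|^2}.$$

By (4), $|m_l-1|\le\min(\Lambda|\zeta|^2,4)$, and so

$$\beta|m_l-1|^2\le\min\Big(\frac\tau8,\frac a{2\Lambda}\Big)\le\tfrac12\min(\tau,1),\qquad|m_l|^2\le e^{2/L-2\tau}\le e^{2/L}-\tfrac12\min(\tau,1).$$

Thus $|m_l|^2+\beta|m_l-1|^2\le e^{2/L}$, and the Cauchy–Schwarz inequality gives

$$|m_l\tilde f_l+(m_l-1)\tilde r|^2\le e^{2/L}\Big(|\tilde f_l|^2+\frac{|\tilde r|^2}\beta\Big)=e^{2/L}\Big(|\tilde f_l|^2+\frac{32}{L|\zeta|^2}\Big).$$

Integrating and using (5),

$$\|f_{l-1}\|_+^2\le e^{2/L}\Big(\|f_l\|_+^2+\frac{16}{L\alpha}\Big).$$

Since $\|f_n\|_+^2\le\|r\|_+^2=1/\alpha$, we obtain $\|f_l\|_+^2\le17e^2/\alpha$ for every $l$.

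*The left tail.* Choose $l$ with $b_l=0$. Then $v_l=\mathbf 1_{\{t\ge0\}}(1-r-f_l)$, so

$$\|v_l\|_-\le(2\alpha)^{-1/2}+\|f_l\|_+\le C\alpha^{-1/2}.$$

By (4) and (5), each remaining step multiplies this norm by at most $e^{1/L}$. Hence $\|v_0\|_-\le C\alpha^{-1/2}$.

Finally,

$$\Big|\int U_0\,d\mu\Big|=\Big|\int_0^\infty(r+f_0)\,dt-\int_{-\infty}^0v_0\,dt\Big|\le\frac1{2\alpha}+\frac{\|f_0\|_++\|v_0\|_-}{\sqrt{2\alpha}}\le\frac C\alpha.\qquad∎$$

For $\operatorname{Re}z>0$, let $\gamma_z$ be the measure with density $(4\pi z)^{-1/2}e^{-y^2/(4z)}$. Its transform is $e^{z\zeta^2}$. Let $H_z\Phi_i$ be the convolution of $\Phi_i$ with $\gamma_z$ in each coordinate of $J_i$. It is analytic in $z$.

Take $a=\frac14\operatorname{Re}z$ and $\Lambda=4|z|$, so that $1/\alpha=8|z|\sqrt{L/\operatorname{Re}z}$. For $\zeta=\pm\alpha+\mathrm i\omega$, the inequality

$$2|\alpha\omega\operatorname{Im}z|\le\tfrac12\omega^2\operatorname{Re}z+\frac{2\alpha^2(\operatorname{Im}z)^2}{\operatorname{Re}z}$$

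gives

$$\operatorname{Re}(z\zeta^2)\le\frac{2\alpha^2|z|^2}{\operatorname{Re}z}-\frac{\operatorname{Re}z}2|\zeta|^2\le\frac1L-2a|\zeta|^2.$$

In particular $|e^{z\zeta^2}-1|\le e|z||\zeta|^2$. Since $e(a+|z|)\le\Lambda$, the transform $m(\zeta)=e^{z\zeta^2}q(\zeta)$ satisfies (4) whenever

$$|q(\zeta)-1|\le a|\zeta|^2\qquad\text{for }\operatorname{Re}\zeta=\pm\alpha.\tag{6}$$

We use this twice. First, with $q=1$, Lemma 1 gives for every $x$

$$|H_z\Phi_i(x)-\Phi_i(x)|\le C|z|\sqrt{L/\operatorname{Re}z}.\tag{7}$$

Second, let $q$ be the transform of $\kappa_j$ centered at its mean $w_jS_j$:

$$q(\zeta)=w_je^{(1-w_j)S_j\zeta}+(1-w_j)e^{-w_jS_j\zeta}.$$

Here $q(0)=1$, $q'(0)=0$, and $|q''|\le C\Delta$ on the strip $|\operatorname{Re}\zeta|\le1$. So $|q-1|\le C_1\Delta|\zeta|^2$ on that strip, for some $C_1=C_1(\theta_{\min})\ge1$.

Put $\sigma=4C_1\Delta$ and assume that $\Delta L\ge1$. If $\operatorname{Re}z=\sigma$, then $\alpha\le1$ and (6) holds. Lemma 1 now gives, on every trajectory,

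$$\Big|\int H_z\Phi_i\;d\bigotimes_{j\in J_i}\kappa_j-\Phi_i(wS)\Big|\le C|z|\sqrt{L/\sigma}\qquad(\operatorname{Re}z=\sigma).\tag{8}$$

For $\lambda>0$ define the Riesz mean

$$\Phi_i^\lambda(x)=\frac1{\pi\mathrm i\lambda^2}\int_{\operatorname{Re}z=b}H_z\Phi_i(x)\,\frac{e^{\lambda z}}{z^3}\,dz.\tag{9}$$

By (7) the integral converges absolutely, and by Cauchy's theorem it does not depend on $b>0$. It is real by conjugate symmetry. The kernel has integral one, because the residue of $e^{\lambda z}/z^3$ at zero is $\lambda^2/2$. Our estimator is

$$\hat D_3=\frac1M\sum_i(\hat W_i-W_i),\qquad\hat W_i=\int\Phi_i^\lambda\;d\bigotimes_{j\in J_i}\kappa_j,\qquad\lambda=\frac{\log B}{4\sigma}.$$

**Proposition 3** *If $\Delta L\ge1$, the root mean square error of $\hat D_3$ on admissible inputs is at most $C\sqrt{\Delta L/\log B}+C\sqrt{L/B}$.*

Proof: We use one contour for the bias and another for the variance. Note that $\int_{\operatorname{Re}z=b}|z|^{-2}|dz|=\pi/b$.

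With $b=1/\lambda$, (7) and (9) give $|\Phi_i^\lambda-\Phi_i|\le C\sqrt{L/\lambda}$ everywhere. By (3) and independence, $E_\theta\hat W_i=E_{\tilde\theta}\Phi_i^\lambda(S)$. The bias is therefore at most $C\sqrt{\Delta L/\log B}$.

With $b=\sigma$, (8) and (9) give

$$|\hat W_i-\Phi_i(wS)|\le C\frac{e^{\lambda\sigma}}{(\lambda\sigma)^2}\sqrt{\sigma L}\le CB^{1/4}\sqrt{\Delta L}.$$

By (1) and (2), the standard deviation of $\hat D_3$ is at most $CB^{-1/4}\sqrt{\Delta L}+C\sqrt{L/B}$. The result follows since $B^{-1/4}\le C/\sqrt{\log B}$. ∎

## 4 Indistinguishable systems

Both lower bounds put a prior on inputs made of i.i.d. blocks. Let $n=\lfloor L/2\rfloor$. In a block, $n$ *workers* arrive together. After a time $g\ge0$, $n$ *probes* with zero service arrive together. The next block starts $n$ time units later.

We use $N=\lfloor M/(2n)\rfloor\asymp B$ blocks, and give zero service to any remaining customers. The first customer of each block never waits, so all these inputs are admissible.

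Call speed $k$ *marked* if $\tilde\theta_k>\theta_k$. A decision is marked with some probability $p\in[\theta_{\min},1-\theta_{\min}]$ under $\theta$, and with probability $p+\Delta$ under $\tilde\theta$. Service times will depend on the speed only through its mark.

Let $T=\sum_{j\le n}S_j$ be the work in a block. When marks have probability $u$, the expected total wait in the block, divided by $n$, is

$$\Gamma(u)=E_u\Big[\sum_{j=1}^n\Big(1-\frac jn\Big)S_j+(T-g)^+\Big].$$

If $Y_1,\dots,Y_N$ are the values of $Y=\Gamma(p+\Delta)-\Gamma(p)$ in the different blocks, then

$$D=\frac nM(Y_1+\dots+Y_N),\qquad\frac{nN}M\asymp1.\tag{10}$$

The same formula holds for $\mathcal G_k[F(\theta)]$ if we mark only speed $k$ and take $Y=(1-p)\Gamma'(p)$.

### 4.1 The Unseen Services

**Proposition 4** *$R_k\ge cL/\sqrt B$ and $R\ge c\sqrt{L/B}\,\min(1,\Delta\sqrt L)$.*

Proof: Take independent fair bits $b_j\in\{0,1\}$. Worker $j$ needs service $b_j$ at marked speeds and zero at the others. Put $g=\lceil np/2\rceil$ and

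$$Q(u)=P\{\operatorname{Bin}(n-1,u/2)\ge g\}.$$

Averaging over the bits,

$$E[(2b_j-1)\Gamma(u)]=\frac u2\Big(1-\frac jn+Q(u)\Big).$$

This is nondecreasing in $u$. For $p\le u\le\min(1,p+n^{-1/2})$, Stirling's formula gives

$$Q'(u)=\frac{n-1}2P\{\operatorname{Bin}(n-2,u/2)=g-1\}\ge c\sqrt n.$$

Hence $E[(2b_j-1)Y]\ge cK$, where $K=\min(1,\Delta\sqrt n)$ for the finite difference and $K=\sqrt n$ for the gradient.

Given the observations $\mathcal O$, the bits of unmarked workers are still independent and fair. Bessel's inequality gives

$$\operatorname{Var}(Y\mid\mathcal O)\ge\sum_{j\text{ unmarked}}\big(E[(2b_j-1)Y\mid\mathcal O]\big)^2.$$

The decisions are independent of the bits, and hence of $Y$. Taking expectations and using Jensen's inequality,

$$E\operatorname{Var}(Y\mid\mathcal O)\ge(1-p)\sum_j\big(E[(2b_j-1)Y]\big)^2\ge cnK^2.$$

The blocks remain independent given $\mathcal O$. By (10), every estimator has mean square error at least $cnK^2/B$ under the prior, and therefore on some admissible input. ∎

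### 4.2 The Nearly Equal Speeds

We now let the speeds differ by about $\nu/\sqrt n$ per customer, where $\nu$ is hidden. The probes arrive at about the time the server finishes under $\theta$. Under $\tilde\theta$ their wait is then roughly proportional to $\Delta\sqrt n\,\nu^+$. This has a corner at $\nu=0$, whereas the likelihood is entire in $\nu$. An oscillating prior exploits the difference.

We shall use the Jackson density $\rho(x)\propto(\sin(x/4)/x)^4$. It is even and entire, has finite variance, and satisfies

$$|\rho(x+\mathrm iy)|\le Ce^{|y|}(1+|x|)^{-4}.\tag{11}$$

Its characteristic function $\hat\rho$ is nonnegative and supported in $[-1,1]$. From $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos vx)v^{-2}dv$ we get

$$\int x^+\rho(x)\cos2x\,dx=-\frac1{2\pi}\int\frac{\hat\rho(v-2)}{v^2}\,dv<0.\tag{12}$$

**Proposition 5** *There is $c_1=c_1(\theta_{\min})\in(0,1]$ such that, for $1\le\omega\le c_1\Delta\sqrt L$,*

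$$R\ge c\,\frac{\Delta\sqrt L}\omega\,\min\Big\{1,\frac{e^{\omega^2/16}}{\sqrt B}\Big\}.$$

Proof: *The priors.* Let $0\le t\le1$. In each block draw independently standard normal variables $Z_1,\dots,Z_n$, a variable $\xi$ with density $\rho$, and a variable $\nu$ with density

$$\omega\rho(\omega\nu)\,(1+t\cos2\omega\nu).$$

This integrates to one because $\hat\rho(2)=0$. Write $E^t$ for expectation under this prior.

Put $\psi(x)=(1+\sin x)/2$ and $\epsilon(k)=\mathbf 1_{\{k\text{ marked}\}}-p$. The input of the block is

$$s_j(k)=\psi\Big(Z_j+\frac{\nu\epsilon(k)}{\sqrt n}\Big),\qquad g=G^+,\qquad G=\xi+\sum_j\psi(Z_j).$$

*The observations are close.* Write $\epsilon_j=\epsilon(\eta_j)$. We may reveal the decisions, the value of $G$, and $X_j=Z_j+\nu\epsilon_j/\sqrt n$, since these determine the observations. Given $\nu$, their density with respect to the law of the decisions times Lebesgue measure is

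$$f_\nu=\rho\Big(G-\sum_j\psi\Big(X_j-\frac{\nu\epsilon_j}{\sqrt n}\Big)\Big)\prod_j\phi\Big(X_j-\frac{\nu\epsilon_j}{\sqrt n}\Big),$$

where $\phi$ is the standard normal density. For fixed data this is entire in $\nu$ and bounded on horizontal strips.

Let $\nu=x+\mathrm iy$ with $0\le y\le\sqrt n$. Integrate over $G$ using (11), and use $|\phi(a+\mathrm ib)|=\phi(a)e^{b^2/2}$. This gives

$$\|f_\nu\|_1\le Ce^{y^2/2}\,E\exp\Big|\sum_j\tfrac12\cos Z_j\,\sinh\frac{y\epsilon_j}{\sqrt n}\Big|.$$

The summands are independent and bounded by $y/\sqrt n$ in absolute value. Since $E_\theta\epsilon_j=0$, their means are at most $y^2/n$ in absolute value. Hoeffding's lemma bounds the expectation by $2e^{3y^2/2}$. Thus

$$\|f_{x+\mathrm iy}\|_1\le Ce^{2y^2}.$$

After averaging over $\nu$, the density of a block is $P_t=P_0+t\dot P$, where

$$\dot P=\operatorname{Re}\int\omega\rho(\omega\nu)e^{2\mathrm i\omega\nu}f_\nu\,d\nu,\qquad|\dot P|\le P_0.$$

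Move the contour to $\operatorname{Im}\nu=y=\omega/4\le\sqrt n$. By (11),

$$\|\dot P\|_1\le Ce^{\omega y-2\omega y+2y^2}\le C_2e^{-\omega^2/8}.$$

The chi-square divergence of $P_t$ from $P_0$ is $t^2\int\dot P^2/P_0\le t^2\|\dot P\|_1$. Choose

$$t=\min\big\{1,\ e^{\omega^2/16}/\sqrt{4C_2N}\big\}.$$

The divergence for all $N$ blocks is then at most $(1+1/(4N))^N-1<1$.

*The targets are separated.* Put $h=\Delta\sqrt n/\omega$. Since $E\sin(Z_j+x)=e^{-1/2}\sin x$, the workers contribute a bounded odd function of $\nu$ to $E[Y\mid\nu]$. It integrates to zero under both priors.

For the probes, use $|g-\sum_j\psi(Z_j)|\le|\xi|$ and Taylor's formula:

$$T-g=\frac\nu{\sqrt n}\sum_j\epsilon_j\psi'(Z_j)+O(\nu^2+|\xi|).$$

Given $\nu$, and with marks of probability $u$, the first term has mean $c_2(u-p)\sqrt n\,\nu$, where $c_2=e^{-1/2}/2$. Its standard deviation is at most $|\nu|$. Taking $u=p+\Delta$ and $u=p$, we find that the probes contribute

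$$c_2\Delta\sqrt n\,\nu^++O(1+\nu^2)$$

to $E[Y\mid\nu]$. By (12) and $\omega\ge1$, it follows that $|E^tY-E^0Y|\ge t(ch-C)$. For $c_1$ small enough, (10) then gives

$$|E^tD-E^0D|\ge cth.\tag{13}$$

Changing a mark changes a service by at most $|\nu|/(2\sqrt n)$. Coupling the marks therefore shows that $|Y|\le\Delta\sqrt n\,|\nu|$. Thus the standard deviation of $D$ under $E^0$ satisfies

$$\operatorname{sd}^0(D)\le Ch/\sqrt N\le C\Delta\sqrt{L/B}\le CR,$$

where the last step is Proposition 4.

*Conclusion.* Let $\hat D$ have root mean square error at most $R'$ on every admissible input. The chi-square bound and the Cauchy–Schwarz inequality give

$$|E^t\hat D-E^0\hat D|\le\operatorname{sd}^0(\hat D)\le R'+\operatorname{sd}^0(D).$$

The bias under each prior is at most $R'$, so (13) yields $cth\le3R'+CR$. Letting $R'\downarrow R$ gives $R\ge cth$, as claimed. ∎

## 5 Comparing the Estimators

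Proof of Theorem 1: Part (a) follows from Propositions 1 and 4.

The upper bound in (b) follows from Proposition 1. For the lower bound, take $\omega=c_1\Delta\sqrt L$ in Proposition 5 if this is at least one. Otherwise $\Delta^2L$ is bounded, and Proposition 4 suffices.

For (c), put $C_0=8/c_1^2$. The lower bound follows from Proposition 4 and from Proposition 5 with $\omega^2=8\log B$. The upper bound follows from Propositions 2 and 3 if $\Delta\le\theta_{\min}/2$. For larger $\Delta$ we have $\sqrt{\Delta/\log B}\le C\Delta$, so Proposition 3 alone suffices. ∎

Proof of Corollary 1: In (i), Proposition 1 gives $R/\Delta\le CL^{(3-r)/2}e^{C\Delta^2L}$, which tends to zero in the first range. In the second range, Theorem 1(c) gives $R/\Delta\ge c\sqrt{L/\log L}$. Part (ii) is Theorem 1(c) with $\Delta$ fixed. ∎

Table 1 lists the cases in which the bounds match.

| Target | Order of the minimax error | Attained by |
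|---|---|---|
| Generalized gradient | $L^{3/2}/\sqrt M$ | Disappearing Phantoms |
| $D$, with $\Delta\le L^{-1/2}$ | $\Delta L^{3/2}/\sqrt M$ | Their weighted version $\hat D_1$ |
| $D$, with $\tilde\theta$ fixed and $M/L\le e^{cL}$ | $\sqrt{L/\log(M/L)}$ | Complex Phantoms $\hat D_3$ |

Table 1: Comparison

The threshold $\Delta^2L\asymp\log B$ has the same order as the sample size requirement for importance sampling over $L$ decisions [14]. Corollary 1(i) shows that no use of Lindley's equation can move it by more than a constant factor. For a fixed perturbation, halving the bound in the last row takes $B^4$ in place of $B$. By contrast, a single replay with swapped service times has error $O(\sqrt{L/B})$ for every $\tilde\theta$, by (1) and the Efron–Stein inequality.

The bounds do not match for all intermediate $\Delta$. In Theorem 1(b) they differ by a factor $\sqrt L$ and in the constant of the exponent, as long as the lower bound has not saturated. In Theorem 1(c) they differ by a factor of order at most $\min(\Delta^{-1/2},\sqrt{\log B})$. We make no claim about the cost of computing $\hat D_3$.

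Finally, these are worst-case bounds on absolute error, in units of the service time bound. The hard inputs are regenerative, being made of i.i.d. blocks, but in Section 4.2 the services and arrivals within a block are dependent. The lower bounds are not claimed for a queue known to have renewal arrivals and i.i.d. services at each speed.
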